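# Graph Propagation in Almost-Linear Local Time: A PageRank Localization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph propagation (GP) applies a function $f$ of the random-walk matrix to a seed vector. Yang, Li, Liao, Lin and Wang compute GP vectors with degree-normalized error $\epsilon$ in time $O(K^2/\epsilon)$, where $K$ is the Chebyshev truncation step, provided that the graph satisfies a stability assumption. We remove both the assumption and the dependence on $K$. On every undirected graph, our algorithm computes any GP vector in expected time $\epsilon^{-1-o(1)}$, which is optimal up to the $o(1)$ term. The bound is uniform over heat kernels of all diffusion times and random walks of all lengths. Previously, such a bound was available only for personalized PageRank. The main tool is a localization theorem: the support of one approximate PageRank vector suffices to compute every GP vector. More generally, if $f$ is bounded and analytic inside the convex hull of $\pm1$ and the disk of radius $\sigma\le 1$, the time is $\epsilon^{-1/\sigma-o(1)}$. We prove that the exponent $1/\sigma$ is optimal for zero-error algorithms.

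## 1 Introduction

Many tasks in graph analysis, including local clustering, node ranking and feature smoothing, require a vector $f(P)e_s=\sum_k\zeta_kP^ke_s$. Here $P$ is the random-walk matrix and $s$ is a source node. Geometric weights give personalized PageRank (PPR) [2], and Poisson weights give heat kernel PageRank (HKPR) [3]. On a large graph one wants a *local* algorithm, whose cost does not depend on the size of the graph.

Local algorithms for general $f$ evaluate a polynomial step by step and prune small entries, so their cost grows with its degree. Yang et al. [1] lower the degree from the Taylor truncation step $N$ to the Chebyshev truncation step $K\approx\sqrt N$. Their main theorem gives the local bound $O(K^2/\epsilon)$ for their algorithm ChebyPush. It assumes that the Chebyshev polynomials satisfy $\|T_k(P)\|_1\le C$ for a universal constant $C$. Later work removed the dependence on the walk length for PPR [9, 11]. Those methods use the monotonicity of the PPR linear system and do not treat the heat kernel or general $f$.

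We separate the search for the relevant nodes from the evaluation of $f$. The search is a single PageRank computation that does not depend on $f$. The evaluation takes place on the resulting subgraph, with no pruning. Our contributions are the following.

**A localization theorem.** Suppose that degree-normalized PageRank is at most $\eta$ outside a set $S$. We prove that restricting the propagation to $S$ changes every degree-normalized entry by $\tilde O(\eta^\sigma)$, where $\sigma$ measures the region in which $f$ is bounded and analytic (Theorem 3.6). Every mixture of random walks has $\sigma=1$.

**Faster algorithms.** We obtain an always-correct algorithm with expected time $\epsilon^{-1/\sigma-o(1)}$ (Theorem 4.5). For every GP function the time is $\epsilon^{-1-o(1)}$ (Corollary 4.6). For HKPR with diffusion time $t$, this replaces the conditional bound $\tilde O(t/\epsilon)$ by an unconditional bound free of $t$. A deterministic variant takes time $\tilde O(\sqrt N/\epsilon)$ (Theorem 5.1).

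**Matching lower bounds.** The exponent $1/\sigma$ is optimal for zero-error algorithms. For $\sigma<1$, almost-linear time is impossible for any algorithm. The same construction shows that the stability assumption fails on a family of bounded-degree graphs (Section 6).

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G=(V,E)$ be a finite simple undirected graph without isolated nodes. It has adjacency matrix $A$, degree vector $d$, degree matrix $D$ and random-walk matrix $P=AD^{-1}$. We write $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Inequalities between vectors are entrywise. The vector $\phi_+$ is the positive part of $\phi$, and $\phi_S$ is $\phi$ with the entries outside $S$ set to zero. The notation $\tilde O$ hides polylogarithmic factors in the numerical parameters, never in the size of the graph.

Given a probability vector $b$, such as $e_s$, and $0<\epsilon\le1/10$, the task is to list the nonzero entries of a vector $\hat{\mathbf y}$ with
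$$\|D^{-1}(f(P)b-\hat{\mathbf y})\|_\infty<\epsilon. \tag{1}$$
An algorithm may query the degree or the $i$-th neighbor of any node it has seen. Queries, real arithmetic and evaluations of $f$ on $[-1,1]$ have unit cost. Our main algorithm evaluates $f$ at only $O(\log^2(1/\epsilon))$ points, which do not depend on the graph. A randomized algorithm is *zero-error* if its output always satisfies (1).

Put $Q=D^{-1}A$ and $h=D^{-1}b$, so that $D^{-1}f(P)b=f(Q)h$. Let $Q_S$ be $Q$ with the rows and columns outside $S$ set to zero. Both matrices are self-adjoint in $\ell^2(d)$, with spectrum in $[-1,1]$. Since $d\ge1$, we have $\|\phi\|_\infty\le\|\phi\|_{\ell^2(d)}$ and $\|h\|_{\ell^2(d)}\le1$. For $\beta\in(0,1]$, the degree-normalized PPR vector is
$$g_\beta=\beta\bigl(I-(1-\beta)Q\bigr)^{-1}h=\beta M_\beta^{-1}b,\qquad M_\beta=D-(1-\beta)A.$$
We have $M_\beta\mathbf 1=\beta d$, and every principal submatrix of $M_\beta$ has a nonnegative inverse.

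**Definition 2.1 (GP function [1]).** A GP function is a power series $f(x)=\sum_k\zeta_kx^k$ that converges on $[-1,1]$. We measure its size by
$$\|f\|_*=\sup_{n\ge0,\ \tau=\pm1}\Bigl|\sum_{k\le n}\tau^k\zeta_k\Bigr|.$$

This number is finite for every GP function, and it is at most $\sum_k|\zeta_k|$. It equals $1$ for PPR, for HKPR, for $x^k$, and for every other mixture of random walks.

**Definition 2.2 (Stolz class).** For $\sigma\in[0,1]$, let
$$W_\sigma=\operatorname{conv}\bigl(\{\pm1\}\cup\{|z|\le\sigma\}\bigr)=\bigcup_{x\in[-1,1]}\{z\in\mathbb C:|z-x|\le\sigma(1-|x|)\}, \tag{2}$$
and let $\Omega_\sigma$ be its interior. For $\sigma>0$, the class $\mathcal F_\sigma$ consists of all $f:\Omega_\sigma\cup\{\pm1\}\to\mathbb C$ that are analytic on $\Omega_\sigma$ and satisfy $|f|\le1$.

Mixtures of random walks lie in $\mathcal F_1$. The Gaussian filter $e^{-t(1-x)^2}$ lies in $\mathcal F_{1/\sqrt2}$ for all $t\ge0$. Throughout, $\ell(z)=\min\{|1-z|,|1+z|\}$.

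**Lemma 2.3.** If $\|f\|_*\le1$ and $0<\sigma<1$, then $\frac{1-\sigma}{2}f\in\mathcal F_\sigma$.

*Proof.* Abel summation gives $f(z)=(1-\tau z)\sum_n(\tau z)^n\sum_{k\le n}\tau^k\zeta_k$ for $|z|<1$ and $\tau=\pm1$. Hence $|f(z)|\le\ell(z)/(1-|z|)$. For $z\in\Omega_\sigma$ and $x$ as in (2), we have $\ell(z)\le2(1-|x|)$ and $1-|z|\ge(1-\sigma)(1-|x|)$. Finally, $|f(\pm1)|\le1$. ∎

The only algorithmic result that our main theorem imports is the following.

**Fact 2.4 (Spielman and Teng [8]).** Let $X$ be a positive definite, symmetric, diagonally dominant matrix with $m$ nonzero entries. Given a vector $r$ and $\xi\in(0,1/2]$, one can compute $\tilde p$ with $\|\tilde p-X^{-1}r\|_X\le\xi\|X^{-1}r\|_X$ in expected time $O(m\log^{O(1)}(2m)\log(1/\xi))$.

We apply it to principal submatrices $X=(D-cA)_{SS}$ with $|c|<1$, whose eigenvalues lie in $[1-|c|,2\operatorname{vol}(S)]$. We check the residual and repeat if necessary. This guarantees $\|X\tilde p-r\|_2\le\xi\|r\|_2$, in expected time $\operatorname{vol}(S)\operatorname{polylog}\frac{\operatorname{vol}(S)}{\xi(1-|c|)}$.

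### 2.2 Existing Solutions and Their Limitations

The table lists local time bounds for (1). Here $\alpha$ is the teleportation parameter of PPR, and GP functions are normalized as mixtures of random walks.

| Method | Functions | Time | Remark |
|---|---|---|---|
| Truncated walks [7] | GP | $O(N^2/\epsilon)$ | |
| AGP [6] | GP | $O(N^3/\epsilon)$ | as quoted in [1] |
| ChebyPush [1] | GP | $O(K^2/\epsilon)$ | stability assumption |
| Push [2] | PPR | $O(1/(\alpha\epsilon))$ | |
| Cui et al. [9], Zhou [10] | PPR | $\tilde O(\min\{1/(\sqrt\alpha\,\epsilon),\epsilon^{-2}\})$ | |
| Li et al. [11] | PPR | $\epsilon^{-1-o(1)}$ | idealized exact solves |
| **Corollary 4.6** | **GP** | $\epsilon^{-1-o(1)}$ | unconditional |
| **Theorem 4.5** | $\mathcal F_\sigma$ | $\epsilon^{-1/\sigma-o(1)}$ | unconditional |

The dedicated HKPR algorithms [4, 5] also have bounds that grow at least linearly with $t$.

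One could try to write $f(P)b$ as a linear combination of PPR vectors and approximate each of them locally. However, the coefficients of such a combination are large and have both signs, so a term-by-term estimate magnifies the errors. The next section shows that the errors cancel when all terms are computed on one suitable set.

## 3 A PageRank Localization of GP Functions

### 3.1 PageRank Covers

**Definition 3.1.** A set $S$ is an *$(\alpha,\eta)$-cover* if $g_\beta(v)\le\eta$ for all $v\notin S$ and all $\beta\in[\alpha,1]$.

The usual residual condition for the single parameter $\alpha$ already produces a cover.

**Lemma 3.2.** If $x\ge0$ and $b-M_\alpha x\le\eta d$, then $\operatorname{supp}x$ is an $(\alpha,\eta)$-cover.

*Proof.* For $\beta\ge\alpha$ we have $M_\alpha x\le M_\beta x$, so $b\le\eta d+M_\beta x$. Multiplying by $\beta M_\beta^{-1}\ge0$ gives $g_\beta\le\eta\mathbf 1+\beta x$. ∎

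### 3.2 Why PageRank Controls Other Functions

For a positive vector $m$, call a nonnegative matrix $H$ *$m$-reversible* if $m_uH_{uv}=m_vH_{vu}$ for all $u,v$. Write $\|\phi\|_{q,m}^q=\sum_um_u|\phi_u|^q$. The first lemma is a discrete-time form of the sector inequality of Liskevich and Perelmuter [12]. For the reduction to two points, see also [13].

**Lemma 3.3.** Let $H$ be $m$-reversible with row sums at most $1$. Let $2\le q<\infty$ and $a=1-2/q$. Then for $z\notin W_a$, the operator norm of $(z-H)^{-1}$ with respect to $\|\cdot\|_{q,m}$ is at most $1/\operatorname{dist}(z,W_a)$.

*Proof.* Let $\|\phi\|_{q,m}=1$ and $\omega=\sum_um_u(H\phi)_u\bar\phi_u|\phi_u|^{q-2}$. Hölder's inequality gives $|z-\omega|\le\|(z-H)\phi\|_{q,m}$. It therefore suffices to show that $\omega\in W_a$. By reversibility,
$$\omega=\sum_{u,v}\tfrac12m_uH_{uv}\bigl(|\phi_u|^q+|\phi_v|^q\bigr)\omega_{uv},\qquad \omega_{uv}=\frac{\phi_v\bar\phi_u|\phi_u|^{q-2}+\phi_u\bar\phi_v|\phi_v|^{q-2}}{|\phi_u|^q+|\phi_v|^q},$$
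where $\omega_{uv}=0$ if $\phi_u\phi_v=0$. The coefficients are nonnegative and sum to at most $1$. Since $W_a$ is convex and contains $0$, we only need $\omega_{uv}\in W_a$.

Write $|\phi_u/\phi_v|=e^{2y/q}$ and $\varphi=\arg(\phi_v\bar\phi_u)$. Then $\omega_{uv}=\cosh(ay+i\varphi)/\cosh y$. For any angle $\chi$, Cauchy–Schwarz and $|\sinh ay|\le a|\sinh y|$ give
$$\begin{aligned}\operatorname{Re}\bigl(e^{-i\chi}\cosh(ay+i\varphi)\bigr)&=\cos\chi\cosh(ay)\cos\varphi+\sin\chi\sinh(ay)\sin\varphi\\&\le\sqrt{\cos^2\chi+\sinh^2(ay)}\ \le\ \max\{|\cos\chi|,a\}\cosh y.\end{aligned}$$
The support function of $W_a$ is $\max\{|\cos\chi|,a\}$, so $\omega_{uv}\in W_a$. ∎

The next two lemmas hold for any *seeded chain*. By this we mean a $d$-reversible matrix $Q$ with row sums $1$, where $d\ge1$, together with a vector $h\ge0$ satisfying $\sum_ud_uh_u=1$. As before, $g_\beta=\beta(I-(1-\beta)Q)^{-1}h$. We apply Lemma 3.3 to the Doob transform of $Q$ by its own PageRank vector.

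**Lemma 3.4.** Let $\beta\in(0,1)$, $a\in[0,1)$ and $z'=(1-\beta)z\notin W_a$. Then for every $v$,
$$\bigl|\bigl((z-Q)^{-1}h\bigr)(v)\bigr|\le\frac1\beta\Bigl(1+\frac{\ell(z')}{\operatorname{dist}(z',W_a)}\Bigr)g_\beta(v)^a.$$

*Proof.* Let $g=g_\beta$ and $\phi=(z-Q)^{-1}h$. Both vanish on communicating classes where $h$ vanishes, and $g>0$ on the other classes. So we may assume $g>0$. Define
$$H_{uv}=(1-\beta)Q_{uv}\,g_v/g_u,\qquad m_u=d_ug_u^2.$$
The matrix $H$ is $m$-reversible and has spectral radius $1-\beta$. The PageRank equation gives $(I-H)\mathbf 1=\beta h/g\ge0$, where the division is entrywise. Also $\sum_um_u\le1$, because $\sum_ud_ug_u=1$ and hence $g\le1$.

Choose $\tau=\pm1$ with $|1-\tau z'|=\ell(z')$, and put
$$\psi=(I-\tau H)^{-1}(I-H)\mathbf 1=\sum_{k\ge0}\tau^kH^k(I-H)\mathbf 1.$$
Then $|\psi|\le\sum_kH^k(I-H)\mathbf 1=\mathbf 1$. With $q=2/(1-a)$, this gives $\|\psi\|_{q,m}\le1$. Now
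$$(z'-H)(\phi/g)=(1-\beta)h/g=\tfrac{1-\beta}{\beta}(I-\tau H)\psi.$$
Since $I-\tau H=\tau(z'-H)+(1-\tau z')I$, it follows that
$$\phi/g=\tfrac{1-\beta}{\beta}\bigl(\tau\psi+(1-\tau z')(z'-H)^{-1}\psi\bigr).$$
By Lemma 3.3, $\|\phi/g\|_{q,m}\le\beta^{-1}\bigl(1+\ell(z')/\operatorname{dist}(z',W_a)\bigr)$. The coordinate $v$ alone gives $\|\phi/g\|_{q,m}\ge|\phi_v|\,g_v^{2/q-1}=|\phi_v|\,g_v^{-a}$. ∎

For the rest of this section, fix $\sigma,\delta\in(0,1]$ and $\eta>0$, and set
$$\lambda=\ln(1/\eta),\qquad\alpha=\frac{\sigma\delta}{8\lambda},\qquad\text{assuming }\lambda\ge2/\sigma. \tag{3}$$
Let $F$ be analytic on a neighborhood of $(1+\delta)W_\sigma$, with $|F|\le1$ on $(1+\delta)W_\sigma$.

**Lemma 3.5.** In a seeded chain, suppose that $g_\beta(v)\le\eta$ for all $\beta\in[\alpha,1]$. Then
$$|(F(Q)h)(v)|=O\Bigl(\eta^\sigma\lambda^2\log\frac2{\sigma\delta}\Bigr),$$
with an absolute constant.

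*Proof.* Let $\Gamma$ be the boundary of $(1+\delta)W_\sigma=W_\sigma+\delta W_\sigma$. This set contains the disks of radius $\sigma\delta$ around $\pm1$. Thus every $z\in\Gamma$ satisfies $|z|\le2$ and $\sigma\delta\le\ell(z)\le3$.

Fix $z\in\Gamma$ and put $a=\sigma-1/\lambda$. For $w\in W_a$, take $x\in[-1,1]$ with $|w-x|\le a(1-|x|)$. Since $z\notin\Omega_\sigma$, we have $|z-x|\ge\sigma(1-|x|)$. Hence $|z-w|\ge(1-a/\sigma)|z-x|$ and $\ell(z)\le(1+1/\sigma)|z-x|$. Therefore
$$\operatorname{dist}(z,W_a)\ge\frac{\sigma-a}{1+\sigma}\,\ell(z)\ge\frac{\ell(z)}{2\lambda}.$$

Choose $\beta=\ell(z)/(8\lambda)\in[\alpha,1)$. The point $z'=(1-\beta)z$ is within $\ell(z)/(4\lambda)$ of $z$. So $\operatorname{dist}(z',W_a)\ge\ell(z)/(4\lambda)$ and $\ell(z')\le\frac54\ell(z)$. As $\eta^a=e\,\eta^\sigma$, Lemma 3.4 yields
$$\bigl|\bigl((z-Q)^{-1}h\bigr)(v)\bigr|\le48e\,\lambda^2\eta^\sigma/\ell(z).$$

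We insert this into $F(Q)h=\frac1{2\pi i}\oint_\Gamma F(z)(z-Q)^{-1}h\,dz$. The part of a convex curve inside a disk of radius $r$ has length at most $2\pi r$. Summing over dyadic ranges of $\ell(z)$ gives $\oint_\Gamma|dz|/\ell(z)=O(\log\frac2{\sigma\delta})$, which proves the lemma. ∎

### 3.3 The Localization Theorem

Lemma 3.5 shows that $F(Q)h$ is small outside a cover. We must also control the error *inside* the cover, which comes from walks that leave and return. A reflection argument reduces this to the same lemma.

**Theorem 3.6 (Localization).** With the parameters (3), every $(\alpha,\eta)$-cover $S$ satisfies
$$\|F(Q)h-F(Q_S)h_S\|_\infty=O\Bigl(\eta^\sigma\lambda^2\log\frac2{\sigma\delta}\Bigr).$$

*Proof.* On two copies of $V$, each with weights $d$, define
$$\tilde Q=\frac12\begin{pmatrix}Q+Q_S&Q-Q_S\\Q-Q_S&Q+Q_S\end{pmatrix},\qquad\tilde h=\frac12\begin{pmatrix}h+h_S\\h-h_S\end{pmatrix}.$$
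This is a seeded chain. The matrix $\tilde Q$ acts as $Q$ on vectors $(\phi,\phi)$ and as $Q_S$ on vectors $(\phi,-\phi)$. Hence, on the second copy, $F(\tilde Q)\tilde h$ equals $\frac12(F(Q)h-F(Q_S)h_S)$.

For the same reason, the PageRank vector of the doubled chain equals $\frac12\psi_\beta$ on the second copy, where
$$\psi_\beta=g_\beta-\beta\bigl(I-(1-\beta)Q_S\bigr)^{-1}h_S.$$
Let $\beta\in[\alpha,1]$. Outside $S$ we have $\psi_\beta=g_\beta\le\eta$. On $S$ we have $\psi_\beta=(1-\beta)Q\psi_\beta$, so a positive maximum of $\psi_\beta$ cannot be attained in $S$. Thus $\psi_\beta\le\eta$ everywhere, and Lemma 3.5 applies at every node of the second copy. ∎

## 4 A Local Rational Method

We now show how to find a cover and how to evaluate $f$ on it. Constants in this section may depend on a fixed lower bound $\sigma_0>0$ for $\sigma$.

### 4.1 Finding a Cover

Li, Xu, Yang and Zhou [11] compute PPR in almost-linear time, treating exact linear solves as a primitive. The alternation of recursive smoothing with linear solves, and the doubling argument below, are their ideas. We give a simplified version that works with inexact solves, so that our theorem needs no idealized primitive.

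Fix $\alpha\in(0,1)$ and a real number $B>1$, and write $M=M_\alpha$.

> **Algorithm 1: $\mathrm{Spread}_j(b,\theta)$**
>
> **Input:** a vector $b\ge0$ with $\|b\|_1\le B^j\theta$.
>
> The quantities $r=b-Mx$, $S=\{v:r_v\ge\theta d_v\}$ and $\bar r=(r-\theta d)_+$ always refer to the current $x$.
>
> 1. Set $x\leftarrow0$ and $\gamma\leftarrow\theta/(4B)$. If $j=0$, return $x$.
> 2. Set $\theta'\leftarrow\max\{\theta,\|\bar r\|_1/B^{j-1}\}$ and $x\leftarrow x+\mathrm{Spread}_{j-1}(\bar r,\theta')$.
> 3. If $\theta'=\theta$, return $x$.
> 4. Find $p\ge0$, supported on $S$, with $0\le\bar r-Mp\le\gamma d$ on $S$. Set $x\leftarrow x+p$ and go to Line 2.

Line 4 needs one call to Fact 2.4. Compute $\tilde p$ with $|M_{SS}\tilde p-\bar r|\le\frac{\alpha\gamma}2d$ on $S$, and put $p=(\tilde p-\frac\gamma2\mathbf 1)_+$ on $S$. We check the two required inequalities, using $M_{SS}\mathbf 1\ge\alpha d$.

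- Both $\tilde p-\frac\gamma2\mathbf 1$ and $0$ satisfy $M_{SS}(\cdot)\le\bar r$. So does their maximum $p$, because the off-diagonal entries of $M$ are nonpositive.
- The exact solution $p^*=M_{SS}^{-1}\bar r\ge0$ satisfies $|\tilde p-p^*|\le\gamma/2$. Hence $0\le p^*-p\le\gamma$, and $\bar r-M_{SS}p=M_{SS}(p^*-p)\le\gamma d$.

**Lemma 4.1.** Let $k=B^j$. Algorithm 1 executes Line 2 at most $O(jB\log(2k/\alpha))$ times. It returns $x\ge0$ with
$$0\le r\le(j+1)\theta d,\qquad\operatorname{supp}x\subseteq S,\qquad\operatorname{vol}(S)\le k.$$

*Proof.* For $j=0$ we have $r=b\le\theta d$, and the claims hold. Let $j\ge1$ and use induction.

*Invariants.* Line 2 replaces $r$ by $\min\{r,\theta d\}+r'$, where $r'$ is the final residual of the recursive call. We have $0\le r'\le j\theta'd$, and $r'\ge\theta'd\ge\theta d$ on the support of the added vector. Line 4 keeps $r\ge\theta d$ on $S$ and can only increase $r$ elsewhere. Thus $x$ and $S$ only grow, $r\ge0$, and $\operatorname{supp}x\subseteq S$. After Line 2,
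$$r\le(j+1)\theta'd, \tag{4}$$
which gives the claimed bound on return. Summing the entries of $r=b-Mx$ gives $\|r\|_1+\alpha d^\top x=\|b\|_1\le k\theta$. Hence $\operatorname{vol}(S)\le k$ and $x\le k\theta/\alpha$.

*One round.* Consider a round that reaches Line 4. The mass $\|\bar r\|_1$ at its start is $\mu=\theta'k/B$, with $\theta'>\theta$. Let $\mu'$ be this mass at its end. Let $x,r,S$ denote the state just before Line 4, and let $U$ be the set of nodes that Line 4 adds to $S$. Put
$$w=(p-x-\gamma\mathbf 1)_+,\qquad Z=\operatorname{supp}w\subseteq S.$$
The nodes of $S$ contribute at most $\gamma k\le\mu/4$ to $\mu'$. A node $v\in U$ has $x_v=0$, so $(1-\alpha)(Ax)_v\le r_v<\theta d_v$. Since $p\le x+\gamma\mathbf 1+w$, it contributes at most
$$(1-\alpha)(Ap)_v\le(\theta+\gamma)d_v-(Mw)_v.$$
We have $Mw\le0$ outside $Z$ and $\mathbf 1^\top Mw\ge0$. Hence $-\sum_{v\in U}(Mw)_v\le\sum_{v\in Z}(Mw)_v$. For $v\in Z$, the sign pattern of $M$ and (4) give
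$$(Mw)_v\le\bigl(M(p-x-\gamma\mathbf 1)\bigr)_v\le\bar r_v+r_v\le2(j+1)\theta'd_v.$$
Altogether,
$$\frac{\mu'}\mu\le\frac14+\kappa\le\frac14e^{4\kappa},\qquad\text{where }\kappa=\frac{2(j+1)B}{k}\bigl(\operatorname{vol}(U)+\operatorname{vol}(Z)\bigr). \tag{5}$$

*Counting rounds.* The sets $U$ of different rounds are disjoint, so their volumes sum to at most $k$. On $Z$, Line 4 at least doubles $x_v+\gamma$. The quantity $\sum_vd_v\log_2(1+x_v/\gamma)$ never decreases and is at most $k\log_2(1+4Bk/\alpha)$. This bounds the sum of the volumes of the sets $Z$. So the values $\kappa$ sum to $O(jB\log(2k/\alpha))$.

The mass $\mu$ is initially at most $k\theta$, and it exceeds $k\theta/B$ in every round that reaches Line 4. If $R$ rounds reach Line 4, multiplying (5) gives $1/B\le4^{-(R-1)}\exp(4\sum\kappa)$. This proves the bound on the number of rounds. ∎

**Lemma 4.2.** Let $\lambda=\ln(1/\eta)\ge2$ and $\alpha\ge\eta^{O(1)}$. After the seed is read, an $(\alpha,\eta)$-cover of volume $O(\lambda/\eta)$ can be found with $O(\lambda/\eta)$ queries, in expected time $\eta^{-1}\exp(O(\sqrt{\lambda\log\lambda}))$.

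*Proof.* Let $J=\lceil\sqrt{\lambda/\ln\lambda}\rceil$, $\theta=\eta/(J+1)$ and $B=\theta^{-1/J}$. By Lemmas 4.1 and 3.2, the support of $\mathrm{Spread}_J(b,\theta)$ is a cover of volume at most $1/\theta$.

When a recursive call returns, its set $S$ is contained in that of its caller. So only adjacency lists of the final top-level set are ever read. Storing them gives the query bound.

Sparse vectors are kept in hash tables, and reading the input of a recursive call is charged to its caller. Apart from its recursive call, a round at level $j$ touches only $S$ and its neighbors, and takes expected time $B^j\lambda^{O(1)}$. The worst-case expected time $t_j$ at level $j$ therefore satisfies
$$t_j\le O(JB\lambda)\bigl(t_{j-1}+B^j\lambda^{O(1)}\bigr),\qquad t_0=O(1).$$
Hence $t_J\le B^{J+1}\lambda^{O(J)}$. Now $B^J=(J+1)/\eta$, and both $B$ and $\lambda^{O(J)}$ are $\exp(O(\sqrt{\lambda\log\lambda}))$. ∎

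### 4.2 Rational Expansion of GP Functions

We interpolate at nodes that cluster exponentially at $\pm1$. This classical device goes back to Newman [16].

**Lemma 4.3.** Let $\delta\in(0,1/2]$. There are $n_0=O(\log^2(1/\delta))$ explicit points $x_j\in(-1,1)$, with $1-|x_j|\ge\delta^{O(1)}$, such that the following holds for every $f\in\mathcal F_\sigma$. The system
$$\sum_j\frac{w_j}{1-x_jx_i}=f(x_i)\quad\text{for all }i \tag{6}$$
has a unique solution, and $\sum_j|w_j|\le w_{\max}:=\delta^{-O(n_0^2)}$. Moreover, $R(x)=\sum_jw_j/(1-x_jx)$ satisfies $|f(x)-R(x)|\le\delta$ for all real $x$ with $|x|\le1-\delta$.

*Proof.* Put $y=\sigma_0/4$. For real $t$ and $|y'|\le y$,
$$|\tanh(t+iy')-\tanh t|\le\frac{\tan y}{\cosh^2t}<\sigma_0(1-|\tanh t|).$$
So $\tanh$ maps the strip $|\operatorname{Im}t|\le y$ onto a lens $\Lambda\subset\Omega_\sigma$. The lens is bounded by two circular arcs that meet the real axis at $\pm1$ at angle $2y$.

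Let $x_j=\tanh(j\Delta)$ for the integers $j$ with $|j\Delta|\le L$, where $\Delta$ and $L$ are chosen below. Define
$$\mathcal B(z)=\prod_j\frac{z-x_j}{1-x_jz},\qquad\text{so that}\qquad\mathcal B(\tanh t)=\prod_j\tanh(t-j\Delta).$$
For $x\in(-1,1)$ that is not a node, the residue theorem gives
$$f(x)-\sum_j\frac{f(x_j)\,\mathcal B(x)}{\mathcal B'(x_j)(x-x_j)}=\frac1{2\pi i}\oint_{\partial\Lambda}\frac{\mathcal B(x)}{\mathcal B(z)}\,\frac{f(z)}{z-x}\,dz. \tag{7}$$
The corners $\pm1$ can be cut off and restored in the limit, since the integrand is bounded near them.

The sum in (7) interpolates $f$ at the nodes. It is a polynomial of degree less than $n_0$ divided by $\prod_j(1-x_jx)$. The $n_0$ functions $1/(1-x_jx)$ form a basis of this space, in which interpolation at the nodes is unique. Hence the sum is $R(x)$.

To bound the integral, let
$$U_y(t)=-\ln|\tanh(t+iy)|=\frac12\ln\frac{\cosh2t+\cos2y}{\cosh2t-\cos2y}.$$
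This function is positive, integrable, decreasing in $|t|$, and strictly decreasing in $y\in[0,\pi/4)$. Choose a constant $L_0$ such that $c=\int_{-L_0}^{L_0}U_{y/2}-\int_{\mathbb R}U_y>0$, and put $L=L_0+\operatorname{artanh}(1-\delta)$. A Riemann sum of mesh $\Delta$ differs from its integral by at most $\Delta$ times the total variation. Thus, for $|x|\le1-\delta$ and $z\in\partial\Lambda$,
$$-\ln|\mathcal B(x)|\ge\frac1\Delta\int_{-L_0}^{L_0}U_{y/2}-O(1),\qquad-\ln|\mathcal B(z)|\le\frac1\Delta\int_{\mathbb R}U_y+O(1).$$
Also $|z-x|=\Omega(\delta)$. So (7) is $O(e^{-c/\Delta}/\delta)$, which is at most $\delta$ for a suitable $1/\Delta=O(\log(1/\delta))$.

With this choice, all the numbers $1-|x_i|$ and $|x_i-x_j|$ for $i\ne j$ are at least $\delta^{O(1)}$. The matrix of (6) has the Cauchy determinant $\prod_{i<j}(x_i-x_j)^2/\prod_{i,j}(1-x_ix_j)$. Cramer's rule now bounds the weights. ∎

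Theorem 3.6 and Lemma 4.3 both need a margin at $\pm1$, so we will replace $f(x)$ by $f((1-\delta)x)$. The next lemma shows that this is harmless even if the graph has no useful spectral gap.

**Lemma 4.4.** Let $\mathcal I=\{x\in\mathbb R:1-\eta^2<|x|<1\}$. If $\Phi:[-1,1]\to\mathbb C$ satisfies $|\Phi|\le2$ on $\mathcal I$ and $|\Phi|\le\eta$ elsewhere, then $\|\Phi(Q)h\|_\infty\le17\eta$.

*Proof.* Take a real orthonormal eigenbasis $(\phi_i)$ of $Q$ in $\ell^2(d)$, with eigenvalues $\xi_i$ and with each $\phi_i$ supported on one component. Then
$$(\Phi(Q)h)(v)=\sum_ub_u\sum_i\Phi(\xi_i)\phi_i(u)\phi_i(v),\qquad\sum_i\phi_i(v)^2=1/d_v\le1.$$
By Cauchy–Schwarz, it suffices to prove $\sum_{\xi_i\in\mathcal I}\phi_i(v)^2\le8\eta$ for every $v$.

Fix a sign $\tau$ and let $C$ be the component of $v$. Let $\phi$ be a real unit vector on $C$ in the span of the $\phi_i$ with $1-\eta^2<\tau\xi_i<1$. It suffices to show $\phi_v^2\le4\eta$. We have
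$$\sum_{uu'\in E}\bigl(|\phi_u|-|\phi_{u'}|\bigr)^2\le\sum_{uu'\in E}(\phi_u-\tau\phi_{u'})^2\le\eta^2. \tag{8}$$

Suppose that $\operatorname{vol}(C)\ge1/\eta$. The ball of radius $\lfloor1/\eta\rfloor$ around $v$ has volume at least $1/\eta$, so it contains a node $u$ with $\phi_u^2\le\eta$. Cauchy–Schwarz along a shortest path, together with (8), gives $|\phi_v|\le|\phi_u|+\sqrt\eta\le2\sqrt\eta$.

Suppose that $\operatorname{vol}(C)<1/\eta$. We show that no eigenvector $\phi$ of the above kind exists. Some edge $uu'$ of $C$ must have $\tau\phi_u\phi_{u'}\le0$. Otherwise $\operatorname{sgn}\phi$ would be an eigenvector with eigenvalue $\tau$ that is not orthogonal to $\phi$. On this edge, $\max\{|\phi_u|,|\phi_{u'}|\}\le|\phi_u-\tau\phi_{u'}|$. Join a maximizer of $|\phi|$ to the edge by a shortest path. Fewer than $1/\eta$ edges are involved, so (8) gives $\|\phi\|_\infty^2\le\eta$. This contradicts $\|\phi\|_\infty^2\ge1/\operatorname{vol}(C)>\eta$. ∎

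Let $\Pi_1$ and $\Pi_{-1}$ be the spectral projections of $Q$ for the eigenvalues $1$ and $-1$. On a component $C$, the vector $\Pi_1h$ is the constant $\sum_{u\in C}b_u/\operatorname{vol}(C)$. If $C$ is bipartite with $\pm1$ coloring $\chi$, then $\Pi_{-1}h=\chi\sum_{u\in C}\chi_ub_u/\operatorname{vol}(C)$ on $C$. Otherwise $\Pi_{-1}h=0$ on $C$. In particular, $|\Pi_{-1}h|\le\Pi_1h$.

### 4.3 The CoverSolve Algorithm

Below, $c_0>0$ is a sufficiently small constant.

> **Algorithm 2: CoverSolve**
>
> **Input:** a seed $b$, a function $f\in\mathcal F_\sigma$, an accuracy $\epsilon$.
>
> 1. Set $\eta=(c_0\epsilon/\ln^3(1/\epsilon))^{1/\sigma}$, $\delta=\sigma\eta^3$ and $\rho=1-\delta$. Define $\lambda$ and $\alpha$ by (3).
> 2. Find an $(\alpha,\eta)$-cover $S$ by Lemma 4.2.
> 3. For each node $x_j$ of Lemma 4.3, compute $p_j\approx\bigl((D-\rho x_jA)_{SS}\bigr)^{-1}b_S$ with entrywise error at most $\eta/w_{\max}$. Extend $p_j$ by zero.
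> 4. Let $S_0$ be the union of the components of $\mathcal G$ contained in $S$. Compute $\Pi_{\pm1}h$ on $S_0$.
> 5. Solve (6) and return
> $$\hat{\mathbf y}=D\Bigl(\sum_jw_jp_j+\sum_{\tau=\pm1}\bigl(f(\tau)-f(\rho\tau)\bigr)(\Pi_\tau h)_{S_0}\Bigr).$$

### 4.4 Theoretical Analysis of CoverSolve

**Theorem 4.5 (Main theorem).** Let $\sigma\in[\sigma_0,1]$ and $f\in\mathcal F_\sigma$. On every graph, the output of CoverSolve always satisfies (1). Apart from reading the seed, its expected time is
$$\epsilon^{-1/\sigma}\exp\Bigl(O\bigl(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\bigr)\Bigr).$$
It makes $\tilde O(\epsilon^{-1/\sigma})$ queries and returns $\tilde O(\epsilon^{-1/\sigma})$ entries. The constants depend only on $\sigma_0$.

*Proof.* We bound four errors.

*Damping.* Let $\Phi(x)=f(x)-f(\rho x)$ for $|x|<1$, and let $\Phi(\pm1)=0$. For $|x|\le1-\eta^2$, Cauchy's estimate and (2) give $|f'(x)|\le1/(\sigma\eta^2)$. Hence $|\Phi(x)|\le\delta/(\sigma\eta^2)=\eta$ there. By Lemma 4.4,
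$$\Bigl\|f(Q)h-f(\rho Q)h-\sum_{\tau=\pm1}\bigl(f(\tau)-f(\rho\tau)\bigr)\Pi_\tau h\Bigr\|_\infty\le17\eta.$$

*Components not contained in $S$.* Apply Lemma 4.4 to $\Phi(x)=\alpha/(1-(1-\alpha)x)$ for $x<1$, with $\Phi(1)=0$. The hypothesis holds because $\alpha\le\eta^3$. We obtain $\|g_\alpha-\Pi_1h\|_\infty\le17\eta$. A component not contained in $S$ has a node with $g_\alpha\le\eta$. Since $\Pi_1h$ is constant on it, $|\Pi_{\pm1}h|\le18\eta$ on the whole component. So dropping the projection terms outside $S_0$ costs $O(\eta)$.

*Localization.* Since $\rho(1+\delta)<1$, the function $F(z)=f(\rho z)$ is analytic and bounded by $1$ on a neighborhood of $(1+\delta)W_\sigma$. Theorem 3.6 gives
$$\|f(\rho Q)h-f(\rho Q_S)h_S\|_\infty=O(\lambda^3\eta^\sigma).$$

*Evaluation.* The spectrum of $\rho Q_S$ lies in $[-\rho,\rho]$. Lemma 4.3 and the spectral theorem in $\ell^2(d)$ give $\|f(\rho Q_S)h_S-R(\rho Q_S)h_S\|_\infty\le\delta$. The exact solutions in Line 3 are the vectors $(I-\rho x_jQ_S)^{-1}h_S$. Hence $\sum_jw_jp_j$ is within $\eta$ of $R(\rho Q_S)h_S$.

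The total error is $O(\lambda^3\eta^\sigma)=O(c_0\ln^3(1/c_0))\,\epsilon$, which is less than $\epsilon$ for small $c_0$.

For the cost, Line 2 is covered by Lemma 4.2. Line 3 makes $O(\lambda^2)$ calls to Fact 2.4. Each takes expected time $\tilde O(1/\eta)$, because $\log w_{\max}=\lambda^{O(1)}$. Lines 4 and 5 take time $\tilde O(1/\eta)$. Finally, $1/\eta=\tilde O(\epsilon^{-1/\sigma})$. ∎

**Corollary 4.6.** Let $f$ be a GP function with $\|f\|_*\le1$. On every graph, $f(P)e_s$ can be computed to degree-normalized error $\epsilon$ by a zero-error algorithm with $\tilde O(1/\epsilon)$ queries and expected time $\epsilon^{-1-o(1)}$, uniformly in $f$. For any other GP function, the same holds with $\epsilon/\|f\|_*$ in place of $\epsilon$.

*Proof.* Put $\sigma=1-1/(2\ln(1/\epsilon))\ge1/2$. By Lemma 2.3, we may apply Theorem 4.5 to $\frac{1-\sigma}2f$ with accuracy $\epsilon'=\frac{1-\sigma}2\epsilon$ and then rescale. We have $(\epsilon')^{-1/\sigma}=O(\epsilon^{-1}\log(1/\epsilon))$. ∎

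## 5 Generalizations

### 5.1 Many Functions and General Features

Only Line 5 of CoverSolve depends on $f$. One run of Lines 1–4 therefore stores $\tilde O(\epsilon^{-1/\sigma})$ numbers from which any entry of $\hat{\mathbf y}$, for any $f\in\mathcal F_\sigma$, can be read in polylogarithmic time. For $\sigma=1$, this represents the HKPR vectors for all $t$ and the walk distributions for all lengths simultaneously.

For a real feature vector $\mathbf x$, we have $f(D^{-a}AD^{a-1})\mathbf x=D^{-a}f(P)D^a\mathbf x$, as observed in [1]. We run CoverSolve on the normalized positive and negative parts of $D^a\mathbf x$. This gives error at most $\epsilon\,d_v^{1-a}\|D^a\mathbf x\|_1$ at each node $v$. The time is that of Theorem 4.5 plus the time to read $\mathbf x$.

### 5.2 A Deterministic Chebyshev Method

One can also run the plain Chebyshev recurrence on a cover.

**Theorem 5.1.** Suppose that $\sum_k|\zeta_k|\le1$ and $\sum_{k>N}|\zeta_k|\le\epsilon/8$, where $N\ge1$. Then $f(P)e_s$ can be computed to degree-normalized error $\epsilon$ in deterministic time $\tilde O(\sqrt N/\epsilon)$.

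*Proof.* Zhou [10, Corollary 4] computes single-source PPR with parameter $\beta$ to degree-normalized error $\eta$ in deterministic time $\tilde O(1/(\eta\sqrt\beta))$, with support volume at most $2/\eta$. That result is stated for lazy walks, which changes $\beta$ by a factor of at most two.

Run this algorithm with error $\eta/2$ for $\beta=\alpha,2\alpha,4\alpha,\ldots$ up to $1$, and let $S$ be the union of the supports. Comparing power series gives $g_{\beta'}\le2g_\beta$ whenever $\beta\le\beta'\le\min\{2\beta,1\}$. So $S$ is an $(\alpha,\eta)$-cover of volume $\tilde O(1/\eta)$.

The Taylor polynomial $f_N$ has modulus at most $e$ on the disk of radius $1+1/N$. Apply Theorem 3.6 to $f_N/e$, with $\sigma=1$, $\delta=1/N$ and a suitable $\eta=\epsilon/\operatorname{polylog}(N/\epsilon)$. This gives $\|f_N(Q)h-f_N(Q_S)h_S\|_\infty\le\epsilon/4$. Here $1/\alpha=8N\lambda$, so finding the cover costs $\tilde O(\sqrt N/\epsilon)$.

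It remains to evaluate $f_N(Q_S)h_S$. We have $x^k=\mathbb E\,T_{|Y_k|}(x)$, where $Y_k$ is a sum of $k$ independent random signs [15]. By Hoeffding's inequality, truncating the Chebyshev expansion of $f_N$ at degree $K=O(\sqrt{N\log(1/\epsilon)})$ changes it by at most $\epsilon/4$ on $[-1,1]$. The three-term recurrence with $Q_S$ evaluates this truncation in time $\tilde O(K\operatorname{vol}(S))$. The total error is at most $\epsilon/8+\epsilon/4+\epsilon/4<\epsilon$. ∎

## 6 Lower Bounds

For $\sigma=1$, the standard star example applies. If $s$ is the center of a star with $n$ leaves, each leaf has value $(f(1)-f(-1))/(2n)$. For HKPR with $t\ge1$ this exceeds $0.4/n$. Taking $n=\lfloor0.4/\epsilon\rfloor$ shows that every correct output has $\Omega(1/\epsilon)$ entries. We now treat $\sigma<1$.

**Theorem 6.1.** Let $0<\sigma<\sigma'<1$. There are a fixed rational function $f\in\mathcal F_\sigma$ and a family of bounded-degree graphs such that, for all small $\epsilon$:

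1. every zero-error algorithm makes $\Omega(\epsilon^{-1/\sigma'})$ queries on some graph of the family;
2. on some graph of the family, every $\hat{\mathbf y}$ satisfying (1) has $\Omega(\epsilon^{-2/(1+\sigma')})$ nonzero entries.

*Proof.* Constants may depend on $\sigma$ and $\sigma'$.

*The function.* Fix $\sigma_1\in(\sigma,\sigma')$. For an integer $k$, put
$$y=\frac{\ln2}{2k},\qquad\xi=\Bigl(\sigma_1+i\sqrt{1-\sigma_1^2}\Bigr)y,\qquad z=\frac{\cosh\xi}{\cosh y}.$$
As $k\to\infty$,
$$1-z=y^2\sqrt{1-\sigma_1^2}\Bigl(\sqrt{1-\sigma_1^2}-i\sigma_1\Bigr)+O(y^4).$$
So $|\operatorname{Im}z|/|1-z|\to\sigma_1$, whereas this ratio is at most $\sigma$ on $W_\sigma\setminus\{1\}$. Fix $k\ge2$ such that $z$ is non-real and lies outside $W_\sigma$. Let $\kappa=\operatorname{dist}(z,W_\sigma)$ and $f(x)=\kappa/(z-x)$. Then $f\in\mathcal F_\sigma$ and
$$D^{-1}f(P)e_s=\kappa(zD-A)^{-1}e_s.$$

*The graphs.* Let $m$ and $L$ be integer constants chosen below, and put $a_i=\lceil m2^{i/k}\rceil$ for $0\le i\le k$. The graph has layers $V_1,\ldots,V_{rk}$. For $0\le j<r$ and $1\le i\le k$, the layer $V_{jk+i}$ has $2m\cdot2^j$ nodes. Each of these nodes has $a_{i-1}$ neighbors in the preceding layer and $a_i$ neighbors in the following layer, when those layers exist. The edge counts agree because $a_k=2a_0$. The $a_i$ do not exceed the layer sizes, so these biregular bipartite graphs can be chosen simple.

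Join the source $s$ to all of $V_1$. The last layer has $n=m2^r$ nodes. For a subset $Y$ of the last layer, form $\mathcal G_Y$ by attaching a path with $L+1$ nodes to each node of $Y$, and a path with $L$ nodes to every other node of that layer. All degrees are at most $4m$.

*The pendant paths.* Consider the solution of $(zD-A)\psi=e_s$. On a pendant path, the value at distance $j$ from the free end is $T_j(z)$ times the value at that end. Eliminating a path with $L$ nodes therefore subtracts $\omega_L=T_{L-1}(z)/T_L(z)$ from the diagonal entry of its attachment node. The difference
$$\nu=\omega_{L+1}-\omega_L=\frac{1-z^2}{T_L(z)T_{L+1}(z)}$$
is nonzero and tends to $0$ as $L\to\infty$. Fix $L$ with $|\nu|\le|\operatorname{Im}z|/2$.

*The value on the last layer.* In $\mathcal G_\emptyset$, the matrix $Q$ preserves functions that depend only on the distance from $s$. So $\psi$ takes a single value $\psi_l$ on $V_l$. For $1<l<rk$ with $l=jk+i$,
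$$\begin{pmatrix}\psi_{l-1}\\\psi_l\end{pmatrix}=X\Bigl(\frac{a_i}{a_{i-1}}\Bigr)\begin{pmatrix}\psi_l\\\psi_{l+1}\end{pmatrix},\qquad X(c)=\begin{pmatrix}z(1+c)&-c\\1&0\end{pmatrix}.$$
The matrix $X(e^{2y})$ has eigenvalues $e^{y\pm\xi}$, so $X(e^{2y})^k$ has spectral radius $2^{(1+\sigma_1)/2}$. As $m\to\infty$, every ratio $a_i/a_{i-1}$ tends to $e^{2y}$. Fix $m$ such that the product of the $k$ matrices in one period has spectral radius below $2^{(1+\sigma')/2}$.

Write $\psi_*=\psi_{rk}$. The equation at the last layer gives $|\psi_{rk-1}|=O(|\psi_*|)$. Hence $|\psi_1|+|\psi_2|=O(n^{(1+\sigma')/2}|\psi_*|)$. The equations at $s$ and at $V_1$ are
$$2m(z\psi(s)-\psi_1)=1,\qquad\psi(s)=z(1+a_1)\psi_1-a_1\psi_2.$$
They force $|\psi_1|+|\psi_2|=\Omega(1)$. Therefore
$$|\psi_*|=\Omega\bigl(n^{-(1+\sigma')/2}\bigr). \tag{9}$$
We can thus choose $r$ with $n=\Theta(\epsilon^{-2/(1+\sigma')})$ and $\kappa|\psi_*|>\epsilon$. Every node of the last layer must then appear in the output, which proves part 2.

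*Changing the paths.* Let $R_Y$ be the block of $(zD-A)^{-1}$ in $\mathcal G_Y$ indexed by $s$ and the layers, and let $R=R_\emptyset$. These matrices are complex symmetric. Their Euclidean operator norms are at most $1/|\operatorname{Im}z|$, since $|\operatorname{Im}\phi^*(zD-A)\phi|\ge|\operatorname{Im}z|\,\|\phi\|_2^2$ for all $\phi$.

Let $I_Y$ be the coordinate projection onto $Y$. Eliminating the paths gives $R_Y^{-1}=R^{-1}-\nu I_Y$, and so
$$R_Y=R+\nu RI_YR+\nu^2RI_YR_YI_YR.$$
Since $I_YRe_s=\psi_*\mathbf 1_Y$,
$$|(R_Y)_{ss}-R_{ss}|=|\nu\psi_*^2|\cdot\bigl||Y|+\nu\mathbf 1_Y^\top R_Y\mathbf 1_Y\bigr|\ge\tfrac12|\nu|\,|\psi_*|^2\,|Y|.$$
By (9), this is $\Omega(n^{-\sigma'})$ whenever $|Y|\ge n/2$. Choose $r$ with $n=\Theta(\epsilon^{-1/\sigma'})$ such that $\kappa$ times this difference exceeds $2\epsilon$ for all such $Y$.

Suppose that, with positive probability, an algorithm stops on $\mathcal G_\emptyset$ after fewer than $n/2$ queries. Then there is a fixed $Y$ with $|Y|\ge n/2$ such that, with positive probability, it queries no node on the paths attached to $Y$. These runs are identical on $\mathcal G_Y$, and their output at $s$ cannot be correct for both graphs. This proves part 1. ∎

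Letting $\sigma'\downarrow\sigma$ in part 1 shows that the exponent in Theorem 4.5 is optimal for zero-error algorithms.

**Consequence for the stability assumption.** The function $f$ above is analytic near $[-1,1]$, so its Chebyshev coefficients $c_k$ decay geometrically. By (9),
$$\Bigl(\sum_k|c_k|\Bigr)\sup_k\|T_k(P)\|_1\ge\|f(P)e_s\|_1=\Omega\bigl(n^{(1-\sigma')/2}\bigr).$$
Hence no universal constant bounds $\|T_k(P)\|_1$, even on bounded-degree graphs.

Moreover, $f$ has truncation step $K=O(\log(1/\epsilon))$. By part 2, no algorithm can achieve time $\operatorname{poly}(K)/\epsilon$ on all graphs for all degree-$K$ polynomials with $\sum_k|c_k|\le1$. An unconditional bound therefore needs a stronger normalization of $f$, such as the one in Corollary 4.6.

## 7 Further Related Work

**Local diffusion algorithms.** Extracting a subgraph by a cheap diffusion before running other methods on it has been studied experimentally [17]. Theorem 3.6 gives a worst-case error guarantee for a procedure of this kind. Cui et al. [9] approximate powers of the PageRank operator by successive local calls, in order to estimate effective resistance. The query complexity of diffusions under unnormalized $\ell_p$ errors is studied in [19].

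**Matrix functions.** Orecchia, Sachdeva and Vishnoi [14] compute the matrix exponential on a whole graph by combining rational approximation with linear solvers. Section 4.2 follows this paradigm. Conjugating an operator by a positive weight to obtain pointwise decay is a classical method in heat kernel theory [20]. In Lemma 3.4 the weight is the PageRank vector itself. Montanaro and Shao [18] prove that general functions of sparse Hermitian matrices need a number of classical queries exponential in the approximate degree.

## 8 Conclusion

One PageRank cover localizes all graph propagation functions. As a result, heat kernel PageRank and every other GP vector can be computed in time $\epsilon^{-1-o(1)}$, with no stability assumption and no dependence on a truncation step. For the wider classes $\mathcal F_\sigma$, the optimal exponent for zero-error algorithms is exactly $1/\sigma$.

The only overhead that is not polylogarithmic comes from finding the cover, so any faster method for that step carries over to all GP functions. For $\sigma<1$, the optimal exponent for bounded-error algorithms lies between $2/(1+\sigma)$ and $1/\sigma$, and we leave its value open. Our results are asymptotic, and we have not evaluated the algorithms experimentally.
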